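# Warped bases of low rank for conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density $\pi$ of a response $Y\in[0,1]$ given a real predictor $X$ from $n$ independent pairs. Chagny (2013) proved an oracle inequality with variance term $D_1D_2/n$ for trigonometric models of size $D_1\times D_2$ warped by the distribution function of $X$. We build a new warped-bases estimator, which selects the two dimensions and also the rank $r$ of the coefficient matrix. It satisfies that inequality over all models, with a numerical constant and no remainder, for every distribution of $X$ and every square-integrable $\pi$. If $\pi$ is bounded, it also competes with approximations of rank $r$ at the price $\|\pi\|_\infty\,r(D_1+D_2)/n$, provided that $\min(D_1,D_2)\le n/\ln^4(2D_1D_2)$. As a consequence, it attains the minimax rate, with no logarithmic loss, over bounded conditional densities of rank at most $r\ge2$ whose warped version lies in a periodic anisotropic Sobolev ball. It adapts to $r$ and to all positive smoothness indices.

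**Keywords:** Conditional density. Low rank. Model selection. Oracle inequality. Warped bases.

**AMS Subject Classification:** 62G05; 62G07; 62C20.

## 1. Introduction

**1.1. Motivation.** Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of $(X,Y)\in\mathbb R\times[0,1]$, where $Y$ has density $\pi(x,\cdot)$ given $X=x$. The law $P_X$ of the predictor is unknown and arbitrary. We write $F$ for its distribution function, $F^{-1}$ for its quantile function, and $f_Y$ for the marginal density of $Y$. The loss and the warped density are
$$\|v\|_X^2=\iint |v(x,y)|^2\,dy\,P_X(dx),\qquad h(u,y)=\pi(F^{-1}(u),y).$$

Let $h_m$ be the projection of $h$ on a trigonometric model of size $D_{m_1}\times D_{m_2}$. Theorem 1 of Chagny [2013] provides an estimator whose risk is at most
$$c\min_m\Big\{\|h-h_m\|^2+\frac{D_{m_1}D_{m_2}}n\Big\}+\frac Cn.\tag{1}$$
It assumes that $X$ has a nonvanishing density, and that $h$ is bounded, is $\mathcal C^1$ in its first variable and lies in a periodic Sobolev ball. It uses a second sample of predictors. The models must satisfy $D_{m_1}\lesssim(n/\ln^2n)^{1/3}$ and $\ln^5n\lesssim D_{m_2}\lesssim\sqrt n$, and the constants depend on $h$.

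Our main aim is to lower the benchmark in (1). Consider a mixture $\pi(x,y)=\sum_{q\le r}w_q(x)f_q(y)$. The coefficient matrix of $h_m$ then has rank at most $r$, so it is described by about $r(D_{m_1}+D_{m_2})$ numbers. We want to pay only for these, without knowing $r$. We also want the same estimator to satisfy (1) under the sole condition $\|\pi\|_X<\infty$.

**1.2. State of the art.** Warping the predictor goes back at least to Stute [1986], and warped bases to Kerkyacharian and Picard [2004]. For the quadratic risk, Brunel et al. [2007] and Akakpo and Lacour [2011] prove oracle inequalities when $\pi$ is bounded and the design density is bounded below. Efromovich [2007] obtains sharp asymptotic constants for regular designs. These works do not exploit the rank. Sart [2017] works with a Hellinger loss, which does not control the quadratic loss of unbounded densities.

Without covariates, unbounded densities are treated by Efromovich [2008] and Birgé [2014]. The latter shows that, for general models, the sup norm cannot be removed from quadratic risk bounds.

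Two papers on low rank are close to ours.

- Löffler and Picard [2021] threshold singular values to estimate the transition density of a Markov chain in dimension $d$. Their rates are optimal for exponentially decaying singular values. They require smoothness at least $d$, a smooth invariant density bounded above and below, and matrices of side $O(n^{1/3})$.
- Chhor et al. [2024] estimate a bivariate density of unknown rank in $L^1$. Their rates are optimal up to logarithmic factors, for Hölder smoothness at most one.

Both settings differ from ours. We know of no earlier conditional density estimator that adapts to the rank without logarithmic loss, for all positive smoothness indices and an arbitrary unknown design.

**1.3. Overview of the estimation method.** We order the responses by their predictors and treat the design as equispaced, as Cai and Brown [1999] do in regression. A penalised contrast selects a rectangle of Fourier coefficients and a rank. This combines model selection [Barron et al., 1999] with rank penalisation [Bunea et al., 2011, Klopp, 2011]. The analysis has three parts.

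First, we control the noise in two norms. For the Frobenius norm, a stopping-time argument in the manner of Hoffmann-Jørgensen [1974] gives a bound that can be summed over infinitely many models, even for unbounded $h$. For the operator norm, we derive a data-driven bound from the matrix inequality of Brailovskaya and van Handel [2024].

Second, we show that replacing the design by a regular grid perturbs a trigonometric polynomial $t$ of degree $m_1$ in $u$ very little at high frequencies. The expected energy moved beyond frequency $2m_1$ is $O(m_1\|t\|^2/n)$, which fits within the low-rank variance term.

Third, we use the observations that alternate with the evaluation point in the ordered sample. Exchangeability then converts the integrated risk into an average over design points, as in the leave-one-out analysis of Forster and Warmuth [2002].

**1.4. Organisation of the paper.** The estimator is defined in Section 2. Section 3 states the oracle inequality, the lower bounds and the rates. Section 4 contains the proofs.

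## 2. Estimation strategy

For functions, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure and $\|\cdot\|_\infty$ is the essential supremum. Thus $\|h\|=\|\pi\|_X$, and $\|h\|_\infty$ is the essential supremum of $\pi$. For vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_{\rm op}$ is the operator norm.

**2.1. Approximation spaces.** Let $e_k(u)=\exp(2\mathrm i\pi ku)$; only in this formula does $\pi$ denote the number. We shall use
$$|e_k(u)-1|^2\le\min(40k^2u^2,\ 13|ku|),\qquad\Big|\sum_{k\in I}e_k(u)\Big|\le\frac1{2\,\mathrm{dist}(u,\mathbb Z)},\tag{2}$$
where $I$ is any finite interval of integers.

For $m=(m_1,m_2)\in\mathbb N^2$, with $0\in\mathbb N$, put $D_{m_l}=2m_l+1$. The model $\mathbb S_m$ is spanned by the functions $e_k(u)e_j(y)$ with $|k|\le m_1$ and $|j|\le m_2$.

A function has *rank at most $r$* if it is a sum of $r$ products $a(u)b(y)$. Let $\mathbb S_{m,r}$ be the set of such functions in $\mathbb S_m$. A best approximation $h_{m,r}$ of $h$ in $\mathbb S_{m,r}$ is obtained by keeping the $r$ largest singular values of the coefficient matrix of $h_m$. In particular, $h_{m,r}=h_m$ if $r\ge D_{m_1}\wedge D_{m_2}$ or if $h$ has rank at most $r$.

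**2.2. Estimation on a fixed model.** Put $M=\lceil n/2\rceil$. We first define a fit to an ordered list of responses $y_1,\dots,y_M$. The list is specified in Section 2.4.

Let $J(N)=\{j\in\mathbb Z:-N/2<j\le N/2\}$, a set of $N$ integers. The empirical coefficients are
$$T_{l,j}=\frac1M\sum_{s=1}^Me_{-l}(s/M)\,e_{-j}(y_s),\qquad(l,j)\in J(M)\times\mathbb Z.$$
Let $\mathcal P$ be the set of pairs $p=(K,N)=(2^a\wedge M,2^b)$ with $a,b\in\mathbb N$. We identify $p$ with the rectangle $J(K)\times J(N)$. For an array $A$, its restriction to $p$ is denoted by $A_p$ and is extended by zero when needed. Then
$$T_p=\frac1M\sum_s\phi_s\chi_s^\top,\qquad\phi_s=(e_{-l}(s/M))_{l\in J(K)},\qquad\chi_s=(e_{-j}(y_s))_{j\in J(N)},$$
and
$$\|\phi_s\|^2=K,\qquad\|\chi_s\|^2=N,\qquad\sum_s\phi_s\phi_s^*=M\,\mathrm{Id}.\tag{3}$$

For $1\le r\le K\wedge N$, let $T_{p,r}$ be the singular value decomposition of $T_p$ truncated at rank $r$. It minimises the contrast $\gamma(A)=\|A\|^2-2\,\mathrm{Re}\langle T,A\rangle$ over arrays supported in $p$ with rank at most $r$. The minimum is $-\|T_{p,r}\|^2$.

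**2.3. Model selection.** The largest eigenvalue of the empirical Gram matrix on $p$ is
$$\hat\lambda_{K,N}=\sup_{\|B\|=1}\frac1M\sum_s|\langle\phi_s\chi_s^\top,B\rangle|^2,$$
where $B$ ranges over $K\times N$ matrices. By (3) and the Cauchy–Schwarz inequality, $\hat\lambda_{K,N}\le N$. For a numerical constant $c_1\ge1$, set
$$\rho_p^2=\frac{KN}M,\qquad\omega_p=3\ln(2KN),\qquad\tau_p^2=\frac{c_1}M\Big(N+K\hat\lambda_{1,N}+\hat\lambda_{K,N}\,\omega_p^3+\frac{KN}M\omega_p^4\Big).$$
The selection rule is
$$(\hat p,\hat r)\in\arg\min_{p,r}\big\{-\|T_{p,r}\|^2+\mathrm{pen}(p,r)\big\},\qquad\mathrm{pen}(p,r)=16\min(64\rho_p^2,\ r\tau_p^2).\tag{4}$$
We put $\hat\Theta=T_{\hat p,\hat r}$ and $\hat h(u,y)=\sum_{l,j}\hat\Theta_{l,j}e_l(u)e_j(y)$.

The minimum in (4) is attained almost surely. Indeed, the responses are almost surely separated modulo one by some $\delta>0$. By (3), (2) and Gershgorin's theorem, $\|T_p\|_{\rm op}^2\le\hat\lambda_{1,N}\le N/M+1/(2\delta)$. The criterion is thus at least $r(15N/M-1/(2\delta))$, so only finitely many models need to be examined.

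**2.4. Warping.** We keep the first $2M-1$ observations. To break ties, attach to them independent uniform variables $W_i$ on $[0,1]$ and order the pairs $(X_i,W_i)$ lexicographically.

Given $(x,w)\in\mathbb R\times[0,1]$, insert it in this ordered list. Let $R=R(x,w)\in\{1,\dots,2M\}$ be its position. The $M$ positions whose parity differs from that of $R$ are all occupied by observations. Take their responses, in order, as $y_1,\dots,y_M$, and call the resulting fit $\hat h^{R}$. The estimator is
$$\tilde\pi(x,y)=\mathrm{Re}\int_0^1\hat h^{R(x,w)}\Big(\frac{\lfloor R(x,w)/2\rfloor}M,\ y\Big)\,dw.\tag{5}$$
It requires at most $2M$ fits. If $x$ is not an observed predictor, $R$ does not depend on $w$, and $\lfloor R/2\rfloor/M$ is within $O(1/n)$ of the empirical distribution function at $x$.

## 3. Main results

**3.1. Anisotropic Sobolev classes.** Let $\theta_{k,j}$ be the Fourier coefficients of $h$. For $\alpha=(\alpha_1,\alpha_2)\in(0,\infty)^2$ and $L>0$, let $\mathcal W(\alpha,L)$ be the set of laws of $(X,Y)$ such that
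$$\sum_{k,j\in\mathbb Z}\big(|k|^{2\alpha_1}+|j|^{2\alpha_2}\big)|\theta_{k,j}|^2\le L^2.$$
Let $\mathcal W_r(\alpha,L,H)$ be the subclass on which $\|h\|_\infty\le H$ and $h$ has rank at most $r$. We write $\bar\alpha$ for the harmonic mean of $\alpha_1$ and $\alpha_2$, and $\alpha_*$ for their minimum.

**3.2. Nonasymptotic risk bound.** Put $\ell_m=\ln(2D_{m_1}D_{m_2})$ and
$$\Delta_m=\|f_Y\|_\infty D_{m_1}+D_{m_2}+(\|h\|_\infty\wedge D_{m_2})\,\ell_m^3+\frac{D_{m_1}D_{m_2}\ell_m^4}n.$$
The sup norms may be infinite.

**Theorem 1.** *There is a numerical constant $c_0$ such that, for $c_1\ge c_0$, the following holds with $C$ depending only on $c_1$. For every $n\ge1$, every distribution of $X$ and every $\pi$ with $\|\pi\|_X<\infty$,*
$$\mathbb E\|\tilde\pi-\pi\|_X^2\le C\inf_{m\in\mathbb N^2,\ r\ge1}\Big\{\|h-h_{m,r}\|^2+\frac{\min(D_{m_1}D_{m_2},\ r\Delta_m)}n\Big\}.\tag{6}$$
*In particular, with no further assumption,*
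$$\mathbb E\|\tilde\pi-\pi\|_X^2\le C\inf_{m\in\mathbb N^2}\Big\{\|h-h_m\|^2+\frac{D_{m_1}D_{m_2}}n\Big\}.\tag{7}$$
*If $h$ is bounded, then for every $r\ge1$ and every $m$ with $D_{m_1}\wedge D_{m_2}\le n/\ell_m^4$,*
$$\mathbb E\|\tilde\pi-\pi\|_X^2\le C\Big\{\|h-h_{m,r}\|^2+\|h\|_\infty\frac{r(D_{m_1}+D_{m_2})}n\Big\}.\tag{8}$$

**Remark 1.**

- Inequality (7) gives (1) without its assumptions, its restrictions on the models or its remainder. It concerns the estimator (5), which differs from the Goldenshluger–Lepski estimator of Chagny [2013].
- The estimator uses neither $\|h\|_\infty$ nor $\|f_Y\|_\infty$.
- Exact low rank is not needed. If $s_1\ge s_2\ge\dots$ are the singular values of the kernel $h$, then $\|h-h_{m,r}\|^2\le\|h-h_m\|^2+\sum_{i>r}s_i^2$.
- The constant $c_0$ comes from Proposition 3 below and is not made explicit. We do not study its practical calibration.

**3.3. Lower bounds and rates.** Both variance terms have the right order in the following ranges, even if the design is known.

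**Proposition 2.** *Let $X$ be uniform on $[0,1]$ and let $m_1,m_2\ge1$. The following hold with a numerical constant $c>0$.*

*(i) If $D_{m_1}\le n$, the minimax risk over the conditional densities in $\mathbb S_{m,2}$ is at least $cD_{m_1}D_{m_2}/n$.*

*(ii) If $2\le r\le D_{m_1}\wedge D_{m_2}$ and $r(D_{m_1}\vee D_{m_2})\le n$, the minimax risk over the conditional densities in $\mathbb S_{m,r}$ that are bounded by $2$ is at least $cr(D_{m_1}+D_{m_2})/n$.*

Part (i) also shows that low rank alone brings no gain. A quantity such as $\|f_Y\|_\infty$ must therefore appear in $\Delta_m$.

**Corollary 1.** *Fix $c_1\ge c_0$, $\alpha_1,\alpha_2>0$, $L>0$ and $H\ge2$. For all $n\ge1$,*
$$\sup_{\mathcal W(\alpha,L)}\mathbb E\|\tilde\pi-\pi\|_X^2\le C(1+L^2)\,n^{-\bar\alpha/(\bar\alpha+1)}.$$
*Moreover, let*
$$\psi_{n,r}=\min\Big\{n^{-\bar\alpha/(\bar\alpha+1)},\ (r/n)^{2\alpha_*/(2\alpha_*+1)}\Big\}.$$
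*For all $n\ge n_0(\alpha,L)$ and all $r\ge2$,*
$$c(\alpha,L)\,\psi_{n,r}\le\inf_{\hat\pi}\sup_{\mathcal W_r(\alpha,L,H)}\mathbb E\|\hat\pi-\pi\|_X^2\le\sup_{\mathcal W_r(\alpha,L,H)}\mathbb E\|\tilde\pi-\pi\|_X^2\le C(\alpha,L,H)\,\psi_{n,r},$$
*where $c(\alpha,L)>0$.*

The first rate is that of Corollary 1 in Chagny [2013], here obtained for all positive indices and without boundedness. For fixed $r$, the second is faster by a power of $n$. For instance, if $\alpha_1=\alpha_2=1$, the rate $n^{-1/2}$ becomes $n^{-2/3}$.

## 4. Proofs

The letter $C$ denotes a constant that may vary between occurrences. Unless stated otherwise, it depends at most on $c_1$.

### 4.1. Preliminary results

We use three published results. The first is the sharp matrix concentration inequality of Brailovskaya and van Handel [2024, Section 2], which builds on Bandeira et al. [2023]. We state it after inserting the standard bounds $\|X_{\rm free}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$, in their notation.

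**Proposition 3.** *Let $S$ be a sum of independent centred Hermitian $d\times d$ matrices, $d\ge2$, each of operator norm at most $b$. Put $\sigma^2=\|\mathbb ES^2\|_{\rm op}$ and $v^2=\sup_{\|B\|=1}\mathbb E|\mathrm{tr}(SB)|^2$. There is a numerical constant $C$ such that, for all $\omega\ge0$, with probability at least $1-2de^{-\omega}$,*
$$\|S\|_{\rm op}\le2\sigma+C\big(\sigma^{1/2}v^{1/2}(\ln d)^{3/4}+v\omega^{1/2}+b^{1/3}\sigma^{2/3}\omega^{2/3}+b\omega\big).$$

For $\omega\ge1\vee\ln d$, Young's inequality turns this bound into
$$\|S\|_{\rm op}^2\le C(\sigma^2+v^2\omega^3+b^2\omega^4).\tag{9}$$

The second is the matrix Chernoff bound [Tropp, 2015, Theorem 5.1.1]. If $S$ is a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $b$, then
$$\mathbb E\|S\|_{\rm op}\le2\|\mathbb ES\|_{\rm op}+b\ln d.\tag{10}$$

The third is Assouad's lemma [Tsybakov, 2009, Theorem 2.12], combined with Pinsker's inequality.

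**Lemma 4.** *Let $X$ be uniform on $[0,1]$ and let $(h_\epsilon)_{\epsilon\in\{-1,1\}^d}$ be conditional densities. Suppose that $\|h_\epsilon-h_{\epsilon'}\|^2$ is at least $\kappa$ times the Hamming distance between $\epsilon$ and $\epsilon'$. Suppose also that the Kullback divergence between the laws of the $n$-sample is at most $1/2$ when this distance is one. Then every estimator has maximal risk at least $\kappa d/16$ on this family.*

### 4.2. The case of a fixed design

In this section $y_1,\dots,y_M$ are independent, with arbitrary densities $g_1,\dots,g_M\in L^2([0,1])$. Put $\Theta=\mathbb ET$ and $Z=T-\Theta$. By Parseval's identity,
$$G:=\|\Theta\|^2=\frac1M\sum_s\|g_s\|^2\ge1,\qquad\|\hat\Theta-\Theta\|^2=\frac1M\sum_s\|\hat h(s/M,\cdot)-g_s\|^2.\tag{11}$$

**Proposition 5.** *Let $c_1\ge c_0$, $p=(K,N)\in\mathcal P$ and $1\le r\le K\wedge N$. For every array $A$ supported in $p$ with rank at most $r$,*
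$$\mathbb E\|\hat\Theta-\Theta\|^2\le3\|A-\Theta\|^2+4\,\mathbb E\,\mathrm{pen}(p,r)+CG/M.$$

The proof rests on two lemmas, proved afterwards.

**Lemma 6.** *With $\eta_p=(N\wedge G)/(KN)$, we have $\mathbb E\big[\|Z_p\|^2\mathbf 1_{\|Z_p\|>8\rho_p}\big]\le2\rho_p^2\eta_p^2$.*

**Lemma 7.** *There is a numerical $c_0\ge1$ such that $\mathbb P(\|Z_p\|_{\rm op}>\tau_p)\le(KN)^{-2}$ whenever $c_1\ge c_0$.*

**4.2.1. Main part of the proof of Proposition 5.** By (4), $\gamma(\hat\Theta)+\mathrm{pen}(\hat p,\hat r)\le\gamma(A)+\mathrm{pen}(p,r)$. This reads
$$\|\hat\Theta-\Theta\|^2\le\|A-\Theta\|^2+2\,\mathrm{Re}\langle Z,\hat\Theta-A\rangle+\mathrm{pen}(p,r)-\mathrm{pen}(\hat p,\hat r).\tag{12}$$

Let $z=\min(\|Z_p\|,\sqrt r\,\|Z_p\|_{\rm op})$, and define $\hat z$ in the same way from $(\hat p,\hat r)$. Any $B$ supported in $p$ with rank at most $2r$ satisfies $|\langle Z,B\rangle|\le\sqrt2\,z\|B\|$. The same holds for $\hat p,\hat r,\hat z$.

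Let $q$ be the intersection of the rectangles $p$ and $\hat p$, and write
$$\hat\Theta-A=(\hat\Theta-\hat\Theta_q)-(A-A_q)+(\hat\Theta-A)_q.$$
These three arrays have disjoint supports. The first is supported in $\hat p$ and has rank at most $2\hat r$. The second is supported in $p$ and has rank at most $2r$. The third is supported in both rectangles and has rank at most $2(r\vee\hat r)$. The Cauchy–Schwarz inequality therefore gives
$$|\langle Z,\hat\Theta-A\rangle|^2\le4(z^2+\hat z^2)\|\hat\Theta-A\|^2.$$
Hence
$$2|\langle Z,\hat\Theta-A\rangle|\le16(z^2+\hat z^2)+\tfrac12\|\hat\Theta-\Theta\|^2+\tfrac12\|A-\Theta\|^2.\tag{13}$$

Define
$$\varepsilon_p=\|Z_p\|^2\mathbf 1_{\|Z_p\|>8\rho_p}+64\rho_p^2\mathbf 1_{\|Z_p\|_{\rm op}>\tau_p}.$$
Considering the values of the two indicators shows that $16z^2\le\mathrm{pen}(p,r)+16\varepsilon_p$, and likewise for $\hat z$. So (12) and (13) yield
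$$\|\hat\Theta-\Theta\|^2\le3\|A-\Theta\|^2+4\,\mathrm{pen}(p,r)+64\sum_{p'\in\mathcal P}\varepsilon_{p'}.$$
Over the admissible values of $K$ and $N$, we have $\sum_K1/K\le2$, $\sum_N1/N=2$ and $\sum_N\min(N,G^2/N)\le4G$. By Lemmas 6 and 7,
$$\sum_{p'}\mathbb E\varepsilon_{p'}\le\frac1M\sum_{K,N}\frac{2(N\wedge G)^2+64}{KN}\le\frac{16G+256}M.$$
Since $G\ge1$, the proposition follows. ∎

**4.2.2. Proof of Lemma 6.** Write $\rho=\rho_p$ and $\eta=\eta_p\le1$. We have $Z_p=\sum_s\xi_s$ with $\xi_s=M^{-1}\phi_s(\chi_s-\mathbb E\chi_s)^\top$. The $\xi_s$ are independent and centred, and
$$\|\xi_s\|\le2\sqrt{KN}/M\le2\rho,\qquad\sum_s\|\xi_s\|^2\le4\rho^2.\tag{14}$$

Let $\mathsf D=\sum_{j\in J(N)}e_j$, so that $|\mathsf D|\le N$ and $\|\mathsf D\|^2=N$. For $s\ne s'$, centring first $\chi_s$ and then $\chi_{s'}$ can only reduce the second moment of their inner product. Thus
$$\mathbb E|\langle\chi_s-\mathbb E\chi_s,\chi_{s'}-\mathbb E\chi_{s'}\rangle|^2\le\iint|\mathsf D(y-y')|^2g_s(y)g_{s'}(y')\,dy\,dy'\le N\min\Big(N,\frac{\|g_s\|^2+\|g_{s'}\|^2}2\Big).$$
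By (3), $\sum_{s'}|\langle\phi_s,\phi_{s'}\rangle|^2=MK$ for every $s$. It follows that
$$\sum_{s\ne s'}\mathbb E|\langle\xi_s,\xi_{s'}\rangle|^2\le\frac{KN(N\wedge G)}{M^2}=\rho^4\eta.$$

Put $S_k=\sum_{s\le k}\xi_s$ and fix $a\in\{0,\dots,M\}$. For $k\ge a$, the process
$$\|S_k-S_a\|^2-\sum_{a<s\le k}\|\xi_s\|^2=2\sum_{a<s<s'\le k}\mathrm{Re}\langle\xi_s,\xi_{s'}\rangle$$
is a martingale. The terms on the right are uncorrelated, so its second moment is at most $2\rho^4\eta$. By (14) and Doob's maximal inequality,
$$\mathbb P\Big(\max_{a\le k\le M}\|S_k-S_a\|>3\rho\Big)\le\frac{2\rho^4\eta}{(5\rho^2)^2}=\frac{2\eta}{25}.\tag{15}$$

Let $k_0=0$, and let $k_{i+1}$ be the first $k\in(k_i,M]$ with $\|S_k-S_{k_i}\|>3\rho$, or $\infty$ if there is none. Independence and (15) give $\mathbb P(k_i<\infty)\le(2\eta/25)^i$.

By (14), the increment between two consecutive finite stopping times has norm at most $5\rho$. Hence $k_i=\infty$ implies $\|Z_p\|\le5(i-1)\rho+3\rho=(5i-2)\rho$. We conclude that
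$$\mathbb E\big[\|Z_p\|^2\mathbf 1_{\|Z_p\|>8\rho}\big]\le\rho^2\eta^2\sum_{i\ge2}(5i+3)^2(2/25)^i.$$
The first term of this series is below $1.1$ and the ratio of consecutive terms is below $0.16$. Its sum is thus below $2$. ∎

**4.2.3. Proof of Lemma 7.** Write $\omega=\omega_p$, and let
$$\lambda_{K,N}=\sup_{\|B\|=1}\frac1M\sum_s\mathbb E|\langle\phi_s\chi_s^\top,B\rangle|^2.$$
We apply (9) to $S=\begin{pmatrix}0&Z_p\\Z_p^*&0\end{pmatrix}$, which has dimension $d=K+N\le2KN$. By (3),
$$\Big\|\sum_s\mathbb E\xi_s\xi_s^*\Big\|_{\rm op}\le\frac NM,\qquad\Big\|\sum_s\mathbb E\xi_s^*\xi_s\Big\|_{\rm op}\le\frac{K\lambda_{1,N}}M,$$
and $\sigma^2$ is the larger of these two norms. For $\|B\|=1$, independence gives $\mathbb E|\langle Z_p,B\rangle|^2\le\lambda_{K,N}/M$, so $v^2\le2\lambda_{K,N}/M$. By (14), we may take $b=2\sqrt{KN}/M$. Thus, with probability at least $1-4KNe^{-\omega}$,
$$\|Z_p\|_{\rm op}^2\le\frac CM\Big(N+K\lambda_{1,N}+\lambda_{K,N}\omega^3+\frac{KN}M\omega^4\Big),\tag{16}$$
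where $C$ is numerical.

Next, with probability at least $1-e^{-\omega}$,
$$\lambda_{K,N}\le2\hat\lambda_{K,N}+8KN\omega/M.\tag{17}$$
This is clear if $\lambda_{K,N}\le8KN\omega/M$. Otherwise, take $B$ attaining the supremum that defines $\lambda_{K,N}$. The variables $|\langle\phi_s\chi_s^\top,B\rangle|^2$ are independent and lie in $[0,KN]$. The scalar Chernoff bound gives
$$\mathbb P(\hat\lambda_{K,N}<\lambda_{K,N}/2)\le\exp\big(-M\lambda_{K,N}/(8KN)\big)\le e^{-\omega}.$$

The same argument proves (17) with $K$ replaced by $1$ and the same $\omega$. Inserting both bounds in (16) gives $\|Z_p\|_{\rm op}\le\tau_p$ once $c_1$ exceeds a numerical constant. The exceptional event has probability at most $6KNe^{-\omega}\le(KN)^{-2}$. ∎

### 4.3. Proof of Theorem 1

**4.3.1. Main part of the proof.** Add an independent copy $(X_0,W_0,Y_0)$ to the $2M-1$ observations, and put
$$U_i=F(X_i-)+W_i\big(F(X_i)-F(X_i-)\big).$$
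Then $U_i$ is uniform and $X_i=F^{-1}(U_i)$ almost surely [Rüschendorf, 2009]. Given $U_i$, the response $Y_i$ has density $h(U_i,\cdot)$. The $U_i$ are almost surely distinct, and they are ordered like the pairs $(X_i,W_i)$.

Let $U_{(1)}<\dots<U_{(2M)}$ be the order statistics, with the convention $U_{(0)}=U_{(2M)}$. Choose the odd or the even positions with an independent fair coin, and call the corresponding points $V_1<\dots<V_M$. Let $\hat\Theta$ be computed from their responses. Conditionally on the order statistics and the coin, we are in the setting of Section 4.2 with $g_s=h(V_s,\cdot)$.

For $f\in L^2([0,1])$ and $l\in J(M)$, define
$$\mathcal F_l(f)=\frac1M\sum_sf(V_s)e_{-l}(s/M),\qquad Q(f)=\frac1{2M}\sum_{i=1}^{2M}\mathbb E|f(U_{(i)})-f(U_{(i-1)})|^2.$$
Since the $U_i$ are uniform,
$$\mathbb E\sum_{l\in J(M)}|\mathcal F_l(f)|^2=\|f\|^2,\qquad Q(f)\le4\|f\|^2.\tag{18}$$
The next lemma is proved in Section 4.3.2.

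**Lemma 8.** *If $f$ is a trigonometric polynomial of degree at most $m_1$, then*
$$\mathbb E\sum_{l\in J(M),\,|l|>2m_1}|\mathcal F_l(f)|^2\le\frac{10m_1}M\|f\|^2,\qquad Q(f)\le\frac{7m_1}M\|f\|^2.$$

For $t\in L^2([0,1]^2)$, put $t_j(u)=\int t(u,y)e_{-j}(y)\,dy$ and $\Theta[t]_{l,j}=\mathcal F_l(t_j)$. The conditional mean of $T$ is $\Theta[h]$. By (18), $\mathbb E\|\Theta[t]\|^2=\|t\|^2$.

*Step 1: reduction to the design points.* For each position $i$, let $\hat g_i$ be the fitted function of $y$ at that position, computed from the responses whose positions have the parity of $i$. Set $\hat g_0=\hat g_{2M}$.

The position $R$ of $U_0$ is uniform on $\{1,\dots,2M\}$. It is independent of the ordered sample, responses included. At $(X_0,W_0)$, the integrand of (5) is exactly $\hat g_{R-1}$. By Jensen's inequality,
$$\mathbb E\|\tilde\pi-\pi\|_X^2\le\frac1{2M}\sum_{i=1}^{2M}\mathbb E\|\hat g_{i-1}-h(U_{(i)},\cdot)\|^2.$$
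Insert $h(U_{(i-1)},\cdot)$ and apply (11) to each parity class. This gives
$$\mathbb E\|\tilde\pi-\pi\|_X^2\le2\,\mathbb E\|\hat\Theta-\Theta[h]\|^2+2\sum_{j\in\mathbb Z}Q(h_j).\tag{19}$$

*Step 2: the norm of the approximant.* Fix $m$ and $r$, and let $t=h_{m,r}$. We claim that
$$\|t\|^2\le\min(D_{m_2},\ r\|f_Y\|_\infty).\tag{20}$$
Each $h(u,\cdot)$ is a density, so $|h_j|\le1$ for $j\in\mathbb Z$. Hence $\|t\|^2\le\sum_{|j|\le m_2}\|h_j\|^2\le D_{m_2}$.

The marginals of $h$ are $1$ and $f_Y$. By the Cauchy–Schwarz inequality for the measure with density $h$,
$$\Big|\iint h(u,y)a(u)b(y)\,du\,dy\Big|^2\le\|f_Y\|_\infty\|a\|^2\|b\|^2.$$
Each of the at most $r$ squared singular values of $t$ is therefore bounded by $\|f_Y\|_\infty$. This proves (20).

*Step 3: the comparison array.* Let $N$ be the least power of two with $N\ge D_{m_2}$. Let $K$ be the minimum of $M$ and the least power of two exceeding $4m_1$. Then $p=(K,N)\in\mathcal P$, with $K\le4D_{m_1}$ and $N\le2D_{m_2}$.

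Take $A=\Theta[t]_p$. Since $t$ is a sum of $r$ products, $A$ has rank at most $r'=r\wedge K\wedge N$. Every nonzero entry of $\Theta[t]$ outside $p$ has $|l|>2m_1$. By (18) and Lemma 8,
$$\mathbb E\|A-\Theta[h]\|^2\le2\|h-t\|^2+\frac{20m_1}M\|t\|^2,\qquad\sum_jQ(h_j)\le8\|h-t\|^2+\frac{14m_1}M\|t\|^2.$$
Also, $\mathbb EG=\|h\|^2\le2\|h-t\|^2+2\|t\|^2$. Apply Proposition 5 conditionally and substitute in (19). Since $M\ge n/2$, we obtain
$$\mathbb E\|\tilde\pi-\pi\|_X^2\le C\Big(\|h-t\|^2+\frac{D_{m_1}\|t\|^2}n+\mathbb E\,\mathrm{pen}(p,r')\Big).\tag{21}$$
By (20), the middle term is at most $\min(D_{m_1}D_{m_2},r\Delta_m)/n$.

*Step 4: the expected penalty.* We have $M\hat\lambda_{1,N}=\|\sum_s\chi_s\chi_s^*\|_{\rm op}$. This norm can only increase if the sum is extended to all $2M$ responses, which are independent with density $f_Y$. So (10) gives
$$\mathbb E\hat\lambda_{1,N}\le4\|f_Y\|_\infty+\frac{N\ln N}M.$$
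Conditionally on the design, Parseval's identity gives $\lambda_{K,N}\le\|h\|_\infty$. We also have $\lambda_{K,N}\le N$. Applying (10) conditionally to the Gram matrix, whose dimension is $KN$, yields
$$\mathbb E\hat\lambda_{K,N}\le2(\|h\|_\infty\wedge N)+\frac{KN\ln(KN)}M.$$
Since $\omega_p\le12\ell_m$, these bounds imply $\mathbb E\tau_p^2\le C\Delta_m/n$. Therefore
$$\mathbb E\,\mathrm{pen}(p,r')\le C\min(D_{m_1}D_{m_2},\ r\Delta_m)/n.$$
Together with (21), this proves (6).

Taking $r=D_{m_1}\wedge D_{m_2}$ gives (7). For (8), note that $1\le\|f_Y\|_\infty\le\|h\|_\infty$ and $\ell_m^3\le C(D_{m_1}+D_{m_2})$. The condition on $m$ bounds the last term of $\Delta_m$ by $D_{m_1}\vee D_{m_2}$. ∎

**4.3.2. Proof of Lemma 8.** Both left-hand sides are Hermitian forms in $f$. Rotate all the $U_i$ by the same amount modulo one. This preserves their joint law and their cyclic order. The two parity classes may be exchanged, and each undergoes a cyclic shift. A cyclic shift does not change the modulus of a discrete Fourier coefficient.

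Both forms are thus invariant under translation of $f$, and hence diagonal in the basis $(e_k)$. It suffices to treat $f=e_k$ with $|k|\le m_1$. Both forms vanish for $k=0$, so let $k\ne0$.

Seen from a given labelled point, the other $2M-1$ points are independent and uniform on the circle. For $1\le i<2M$, the length of the arc from that point to its $i$-th successor therefore has law $\mathrm{Beta}(i,2M-i)$. With $i=1$, (2) gives $Q(e_k)\le13|k|/(2M)$. This is the second bound.

For the first, set $V_{s+M}=V_s+1$ and $\zeta_s=e_k(V_s-s/M)$. The sequence $\zeta$ has period $M$, and its discrete Fourier coefficients satisfy $\hat\zeta_{l-k}=\mathcal F_l(e_k)$. If $l\in J(M)$ and $|l|>2m_1$, then $l'=l-k$ satisfies $\mathrm{dist}(l',M\mathbb Z)\ge|k|$.

Let $q=\lceil M/|k|\rceil\le M$. For such $l'$, (2) gives
$$\frac1q\sum_{v=0}^{q-1}|e_v(l'/M)-1|^2\ge2-\frac M{q|k|}\ge1.$$
By Parseval's identity and (2),
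$$\sum_{|l|>2m_1}|\mathcal F_l(e_k)|^2\le\frac1q\sum_{v=0}^{q-1}\frac1M\sum_{s=1}^M|\zeta_{s+v}-\zeta_s|^2\le\frac{40k^2}q\sum_{v=0}^{q-1}\frac1M\sum_{s=1}^M\Big(V_{s+v}-V_s-\frac vM\Big)^2.$$
After averaging over the coin, the inner average runs over all $2M$ points, each paired with its $2v$-th successor. For $v\ge1$, its expectation is the variance of $\mathrm{Beta}(2v,2M-2v)$, which is at most $v/(2M^2)$. The expectation of the right-hand side is thus at most $10k^2(q-1)/M^2\le10|k|/M$. ∎

### 4.4. Proof of Proposition 2

For an integer $\nu\ge1$, consider the translated Fejér kernels
$$\Phi_i^\nu(u)=\frac1\nu\sum_{|k|<\nu}\Big(1-\frac{|k|}\nu\Big)e_k(u-i/\nu),\qquad0\le i<\nu.$$
They are nonnegative, have integral $1/\nu$ and sum to $1$. For real numbers $b_i$, let $\hat b_k=\nu^{-1}\sum_ib_ie_{-k}(i/\nu)$. Grouping the frequencies $k$ and $k-\nu$ gives
$$\Big\|\sum_ib_i\Phi_i^\nu\Big\|^2=\sum_{k=0}^{\nu-1}\big((1-k/\nu)^2+(k/\nu)^2\big)|\hat b_k|^2\in\Big[\frac1{2\nu}\sum_ib_i^2,\ \frac1\nu\sum_ib_i^2\Big].\tag{22}$$

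*(i)* Let $\nu_l=m_l+1$. The densities $f_0=\nu_2\Phi_0^{\nu_2}$ and $f_1=\nu_2\Phi_1^{\nu_2}$ satisfy $\|f_0-f_1\|^2\ge\nu_2$ by (22). With $\delta=\frac18\sqrt{\nu_1/n}$, put
$$w_\epsilon=\frac12+\delta\sum_{i<\nu_1}\epsilon_i\Phi_i^{\nu_1},\qquad h_\epsilon(u,y)=w_\epsilon(u)f_0(y)+(1-w_\epsilon(u))f_1(y).$$
These are conditional densities in $\mathbb S_{m,2}$, and $w_\epsilon\in[1/4,3/4]$.

Revealing the mixture labels can only increase the Kullback divergence. For neighbouring $\epsilon,\epsilon'$, the divergence is therefore at most $\frac{16}3n\|w_\epsilon-w_{\epsilon'}\|^2\le\frac13$. By (22), Lemma 4 applies with $d=\nu_1$ and $\kappa=\nu_2/(32n)$. The minimax risk is at least $\nu_1\nu_2/(512n)$, which proves (i).

*(ii)* We give a construction for any positive integers $\nu_1,\nu_2$ with $d=\nu_1\nu_2\le n$. With $\delta=\frac14\sqrt{d/n}$, put
$$h_\epsilon(u,y)=1+\delta\sum_{i<\nu_1}\sum_{j<\nu_2}\epsilon_{i,j}\,\Phi_i^{\nu_1}(u)\big(\Phi_{2j}^{2\nu_2}-\Phi_{2j+1}^{2\nu_2}\big)(y).\tag{23}$$
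These are conditional densities with values in $[3/4,5/4]$. They have rank at most $1+(\nu_1\wedge\nu_2)$, and their frequencies satisfy $|k|<\nu_1$ and $|j|<2\nu_2$.

By (22), the Gram matrix of the $d$ products in (23) has its eigenvalues in $[1/(4d),1/d]$. Hence $\|h_\epsilon-1\|^2\le d/(16n)$. For neighbours, the divergence is at most $2n\|h_\epsilon-h_{\epsilon'}\|^2\le1/2$. Lemma 4 applies with $\kappa=1/(16n)$, so
$$\inf_{\hat\pi}\max_\epsilon\mathbb E\|\hat\pi-h_\epsilon\|^2\ge\frac{\nu_1\nu_2}{256n}.\tag{24}$$

Now start from $\nu_1=m_1+1$ and $\nu_2=\lfloor(m_2+1)/2\rfloor$. In a direction $l$ where $D_{m_l}$ is smallest, replace $\nu_l$ by $\nu_l\wedge(r-1)$. Then $h_\epsilon\in\mathbb S_{m,r}$ and $r(D_{m_1}\vee D_{m_2})/12\le d\le n$. Inequality (24) proves (ii). ∎

### 4.5. Proof of Corollary 1

For $\psi\in(0,1]$, put $a_l=\psi^{-1/(2\alpha_l)}$ and $m_l=\lfloor a_l\rfloor$. Then $D_{m_l}\le3a_l$, and $\|h-h_m\|^2\le L^2\psi$ on $\mathcal W(\alpha,L)$. For $\psi=n^{-\bar\alpha/(\bar\alpha+1)}$ we have $a_1a_2=n\psi$, so (7) gives the first assertion.

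Now take $\psi=\psi_{n,r}$, and write $a_+=a_1\vee a_2$ and $a_-=a_1\wedge a_2$. Both $a_1a_2/\psi$ and $ra_+/\psi$ decrease with $\psi$. They equal $n$ at the first and second values in the definition of $\psi_{n,r}$, respectively. Consequently,
$$a_+\min(a_-,r)=n\psi.\tag{25}$$

*Upper bound.* If $a_-\le r$, then (7) and (25) suffice. Otherwise $ra_+=n\psi$, so $a_+^{1+2\alpha_*}\le n$ and $a_+\ell_m^4\le C(\alpha)n$. This gives $\Delta_m\le C(\alpha)Ha_+$. Since $h_{m,r}=h_m$ on the class, (6) and (25) give the bound.

*Lower bound.* Let $c=\min\{1,16L^2/(1+4^{\alpha_2})\}$. As $n\to\infty$, $a_+\to\infty$ uniformly in $r$, so $ca_+\ge1$ for $n\ge n_0(\alpha,L)$.

Use (23) with $\nu_l=\lfloor ca_+\rfloor$ in a direction where $a_l=a_+$, and $\nu_l=\lfloor a_-\rfloor\wedge(r-1)$ in the other. By (25), $cn\psi/4\le d\le cn\psi\le n$. The functions $h_\epsilon$ have rank at most $r$ and are bounded by $2$. Their Sobolev sum is at most
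$$\big(\nu_1^{2\alpha_1}+(2\nu_2)^{2\alpha_2}\big)\frac d{16n}\le\frac{(1+4^{\alpha_2})c}{16}\le L^2.$$
With uniform $X$, they thus define laws in $\mathcal W_r(\alpha,L,H)$. By (24), the minimax risk is at least $c\psi/1024$. ∎

## References

- N. Akakpo and C. Lacour. Inhomogeneous and anisotropic conditional density estimation from dependent data. *Electron. J. Stat.*, 5:1618–1653, 2011.
- A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234:419–487, 2023.
- A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 113:301–413, 1999.
- L. Birgé. Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields*, 158:533–574, 2014.
- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34:1734–1838, 2024.
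- E. Brunel, F. Comte, and C. Lacour. Adaptive estimation of the conditional density in the presence of censoring. *Sankhyā*, 69:734–763, 2007.
- F. Bunea, Y. She, and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 39:1282–1309, 2011.
- T. T. Cai and L. D. Brown. Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.*, 42:313–321, 1999.
- G. Chagny. Warped bases for conditional density estimation. *Math. Methods Statist.*, 22:253–282, 2013. Statements are quoted from hal-00641560v2.
- J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.
- S. Efromovich. Conditional density estimation in a regression setting. *Ann. Statist.*, 35:2504–2535, 2007.
- S. Efromovich. Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.*, 36:1127–1155, 2008.
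- J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64:76–102, 2002.
- J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 52:159–186, 1974.
- G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. *Bernoulli*, 10:1053–1105, 2004.
- O. Klopp. Rank penalized estimators for high-dimensional matrices. *Electron. J. Stat.*, 5:1161–1183, 2011.
- M. Löffler and A. Picard. Spectral thresholding for the estimation of Markov chain transition operators. *Electron. J. Stat.*, 15, 2021. arXiv:1808.08153.
- L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, 139:3921–3927, 2009.
- M. Sart. Estimating the conditional density by histogram type estimators and model selection. *ESAIM Probab. Stat.*, 21:34–55, 2017.
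- W. Stute. Conditional empirical processes. *Ann. Statist.*, 14:638–647, 1986.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
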